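# The Price of Convex Decoding in One-Bit Compressed Sensing on Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether signals on a manifold can be recovered from $m$ noise-shaped one-bit Gaussian measurements as sparse vectors are, by minimizing a fixed convex regularizer subject to consistency with the bits. For manifolds of dimension $d\ge2$ with bounded geometry, we show that the best possible uniform error is $\exp(-\Theta(\sqrt{m\log m/d}))$, although a nonconvex decoder is exponentially accurate. The lower bound holds for every convex regularizer and every noise-shaping quantizer with a linear feedback rule. The upper bound is attained by a single convex program built from the centers of a Geometric Multi-Resolution Analysis. Finally, we show that adding one rectified channel to the quantizer restores exponential accuracy with the same regularizer.

## I. Introduction

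In compressed sensing, a structured signal is usually recovered by minimizing a convex regularizer over the vectors that agree with the measurements [2]. The regularizer is chosen once for the signal class and does not depend on the sensing matrix. This approach survives coarse quantization. For example, with distributed noise shaping, $\ell_1$-minimization recovers sparse vectors with an error that is exponentially small in the number of bits [9].

The algorithms proposed for manifolds in [10] and by Iwen, Lybrand, Nelson and Saab [11] work differently. They first search the centers of a Geometric Multi-Resolution Analysis (GMRA) for one that fits the bits, and then solve a convex program on the plane attached to that center. We ask what is lost if the search is removed, so that one convex regularizer must serve the whole manifold.

We determine the loss up to absolute constants in the exponent. Theorem 4 gives a convex decoder with error at most $\exp(-\frac1{50}\sqrt{m\log m/d})$. Theorem 5 gives a smooth torus with bounded geometry, in an ambient dimension polynomial in $m$, on which no convex decoder does better than $\exp(-600\sqrt{m\log m/d})$. The obstruction arises because standard noise shapers compare their input only against a fixed list of directions. Theorem 6 removes it with a streaming quantizer that also encodes an average of absolute values of the measurements. These results concern accuracy for large $m$. We claim no gain in running time.

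## II. Background

For sign measurements on a manifold, the error bound of [10] decays polynomially in $m$. So do the bounds for programs over the convex hull of a general signal set [4], [16]. The main theorem of [11] uses noise shaping and guarantees an error of order $2^{-j}$ from a number of measurements that grows at least like $2^{4j}$.

A one-bit noise-shaping quantizer maps $y\in\mathbb R^m$ to $q\in\{\pm1\}^m$ while maintaining a state $u$ with $y-\Delta q=Hu$. Here $\Delta>0$, and $H$ is lower triangular with unit diagonal. Its rule is *linear* if $q_i$ is the sign of a fixed linear combination of $y_i,u_1,\dots,u_{i-1}$. Examples are the greedy $\Sigma\Delta$ schemes, the stable high-order schemes of [8], and the distributed noise shaping of Chou and Güntürk [3].

We recall the last of these. Let $\beta=3/2$, $M=2\sqrt{\log m}$ and $\Delta=2M$. On a block of length $\lambda$, set
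$$q_i=\operatorname{sign}(\beta u_{i-1}+y_i),\qquad u_i=\beta u_{i-1}+y_i-\Delta q_i ,$$
where $\operatorname{sign}(0)=1$. If $|u_0|\le\Delta$ and $\|y\|_\infty\le M$, then $|u_i|\le\Delta$ by induction. Telescoping gives
$$\Big|u_0+\sum_{i=1}^{\lambda}\beta^{-i}(y_i-\Delta q_i)\Big|\le\Delta\beta^{-\lambda}.\tag{1}$$
Distributed noise shaping runs this recursion from $u_0=0$ on $p$ disjoint blocks. Leftover bits are set to $1$. Let $V\in\mathbb R^{p\times m}$ have one row per block, equal on that block to the normalization of $(\beta^{-1},\dots,\beta^{-\lambda})$ and zero elsewhere. Its rows are orthonormal, and for large $m$,
$$\|V(y-\Delta q)\|_2\le m\beta^{-\lambda}\quad\text{whenever }\|y\|_\infty\le M.\tag{2}$$

A Gaussian matrix whose number of rows $p$ depends only on the dimension, reach and volume of a manifold, and on the confidence level, is bi-Lipschitz on that manifold [5, Theorem 2]. Together with (2), this shows that minimizing $\|V(\Phi z-\Delta q)\|_2$ over the manifold has exponentially small error when $\Phi$ is Gaussian. This nonconvex decoder is our benchmark.

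Limitations of convex penalties are known for simultaneously structured models [14] and for regression with symmetric penalties [1]. The choice of a best regularizer for a given model is studied in [18]. These works treat unquantized measurements. We know of no earlier lower bound on the error decay of all convex regularizers under noise shaping.

## III. Problem Formulation and Notation

We write $\|\cdot\|$ for the Euclidean or operator norm and $B^k$ for the closed unit ball of $\mathbb R^k$. The matrix $\Phi\in\mathbb R^{m\times N}$ has independent $\mathcal N(0,1)$ entries, and hence so does $G:=V\Phi$. Set
$$\Xi:=\sqrt{m\log m/d}.$$

**Definition 1.** Let $L\ge2$. A compact $d$-dimensional submanifold $K\subset B^N$ belongs to $\mathcal M(d,n_0,L)$ if there are $C^2$ maps $f_1,\dots,f_{n_0}:2B^d\to K$ such that:

1. $K=\bigcup_if_i(B^d)$, and $\|Df_i\|,\|D^2f_i\|\le L$.
2. For $t\in B^d$, the smallest singular value of $Df_i(t)$ is at least $1/L$.
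3. For $t\in B^d$, each $z\in K$ with $\|z-f_i(t)\|\le1/L$ equals $f_i(t+\zeta)$ for some $\|\zeta\|\le L\|z-f_i(t)\|$.

For such $K$, Taylor's formula gives $\operatorname{dist}(z-x,T_xK)\le\frac12L^3\|z-x\|^2$ for $x,z\in K$. Thus $K$ has reach at least $L^{-3}$ [6, Theorem 4.18]. Its volume is also bounded.

Let $\mathcal C_0\subset\mathcal C_1\subset\cdots$ be maximal $2^{-j}$-separated subsets of $K$. With their tangent planes, they form a GMRA [12] whose constants depend only on $d,n_0,L$. In particular,
$$|\mathcal C_j|\le n_0(3L2^j)^d,$$
and every $x\in K$ has a center $c(x)\in\mathcal C_j$ within distance $2^{-j}$.

**Definition 2.** A map $\mathcal Q:\mathbb R^m\to\{\pm1\}^m$ is a *fixed-direction quantizer* if
$$q_i=\operatorname{sign}\big(\langle b_i,y\rangle-\vartheta_i(q_1,\dots,q_{i-1})\big)$$
for some vectors $b_i\in\mathbb R^m$ and arbitrary functions $\vartheta_i$, none depending on $\Phi$.

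Since $u=H^{-1}(y-\Delta q)$, every noise shaper with a linear rule is of this form.

**Definition 3.** A *convex decoder* for a quantizer $\mathcal Q$ returns
$$x^\sharp\in\operatorname*{arg\,min}\{R(z):z\in\mathcal F(\Phi,q)\}.$$
Here $R:\mathbb R^N\to(-\infty,\infty]$ is convex and lower semicontinuous. It may depend on $K$, $m$ and $\mathcal Q$, but not on $\Phi$ or $q$. The set $\mathcal F(\Phi,q)$ must contain every $z$ with $\mathcal Q(\Phi z)=q$ and $\|\Phi z\|_\infty\le M$.

The *error* $\mathcal E$ is the supremum of $\|x^\sharp-x\|$ over $x\in K$ and all minimizers for $q=\mathcal Q(\Phi x)$. It is infinite if for some $x$ there is no minimizer.

Some restriction on the objective is needed for the question to have content. If it could depend freely on $\Phi$ and $q$, any search over the centers could be written as a linear program over a simplex.

We fix a confidence parameter $\nu>0$. The symbol $\lesssim_*$ and the constants $C_*,c_*$ may depend on $d,n_0,L,\nu$ only. The same applies to the phrase "for large $m$" and to $o(1)$ terms. In particular, none of them depends on $N$.

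Let $w(S):=\mathbb E\sup_{s\in S}\langle g,s\rangle$ with $g\sim\mathcal N(0,I_N)$. Besides Gaussian concentration, we use the following standard facts [7], [20].

- **(G1)** An $\ell$-Lipschitz image of a subset of $\rho B^k$ has width at most $\ell\rho\sqrt k$.
- **(G2)** If $S_1,\dots,S_n\subset\rho B^N$, then $w(\bigcup_iS_i)\le\max_iw(S_i)+\rho\sqrt{2\log n}$.
- **(G3)** Let $A$ be a standard Gaussian matrix with $k$ rows. For $S\subset\rho B^N$, we have $\sup_S\|As\|\le w(S)+\rho(\sqrt k+t)$ with probability at least $1-e^{-t^2/2}$. If $S$ consists of unit vectors, then $\inf_S\|As\|\ge\sqrt{k-1}-w(S)-t$ with the same probability.
- **(G4)** Every bounded set $S$ contains a $\rho$-net of size at most $\exp(Cw(S)^2/\rho^2)$, with $C$ absolute.

## IV. Main Results

Our regularizer lifts the centers to a paraboloid, as in the linear programming description of Delaunay triangulations [17].

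> **Algorithm 1** (Reconstruction without a search). Let $\eta:=2m2^{-j}$. Over probability vectors $(\theta_c)_{c\in\mathcal C_j}$, with $z=\sum_c\theta_cc$,
> $$\text{minimize }\sum_c\theta_c\|c\|^2\quad\text{subject to}\quad\|V(\Phi z-\Delta q)\|\le\eta .$$
> Return $x^\sharp=z$.

By (2), this is a convex decoder whenever $\beta^{-\lambda}\le2^{-j}$. Its regularizer $R(z)$ is the least value of $\sum_c\theta_c\|c\|^2$ among the representations of $z$.

**Theorem 4.** *Let $K\in\mathcal M(d,n_0,L)$. Use distributed noise shaping with $p=\lceil\sqrt{md/\log m}\rceil$ and $\lambda=\lfloor m/p\rfloor$, and Algorithm 1 with $j=\lceil\Xi/32\rceil$. For large $m$, with probability at least $1-e^{-\nu}$,*
$$\mathcal E\le\exp\Big(-\tfrac1{50}\sqrt{m\log m/d}\Big).$$

*Proof.* For large $m$ we have $\lambda\ge\Xi/2$, so $\beta^{-\lambda}\le2^{-j}$. Work on the event of Lemma 7, fix $x\in K$, and let $c=c(x)$. By (2), the point mass at $c$ is feasible. Hence $h:=x^\sharp-c$ satisfies $\|Gh\|\le2\eta$, and Lemma 8 applies to it. If $h\ne0$, then $h/\|h\|$ lies in
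$$D_c:=\{\tau+\alpha s:\ \tau\in T_cK,\ 0\le\alpha\le8L^2,\ s\in\operatorname{conv}S_c\}\cap\mathbb S^{N-1}.$$
In this set $\|\tau\|\le1+8L^3$. Therefore $w(D_c)\lesssim_*\sqrt{\log m}$, which gives $w(D_c)\le p^{1/4}$ for large $m$.

Since $p\log p\ge d\Xi/3$, Lemma 9 shows that $\inf_{v\in D_c}\|Gv\|\ge1$ for all centers $c$, except with probability
$$|\mathcal C_j|\,p^{-p/8}\lesssim_*e^{d\Xi/46-d\Xi/24}=o(1).$$
Then $\|x^\sharp-x\|\le2\eta+2^{-j}\le5m2^{-j}\le e^{-\Xi/50}$. ∎

**Theorem 5.** *There is an absolute constant $C_0$ such that the following holds. Let $d\ge2$, $m\ge m_0(d,\nu)$ and $N\ge m^3$. There is a $C^\infty$ torus $K\in\mathcal M(d,1,C_0d)$ in $\mathbb R^N$ such that, for every fixed-direction quantizer and every convex decoder, with probability at least $1-e^{-\nu}$,*
$$\mathcal E\ge\exp\Big(-600\sqrt{m\log m/d}\Big).$$

*Proof.* Take $K$, $a$, $x$ and $\bar z$ from Lemma 12. On the event of Lemma 7 we have $\|\Phi\bar z\|_\infty\le M$, so $\bar z$ is feasible when the signal is $x$. If $\mathcal E\le a^3$, there is a minimizer $x^\sharp$ within $a^3$ of $x$. Then $R(\bar z)\le R(x^\sharp)$, so $\bar z$ is also a minimizer. This contradicts $\|\bar z-x\|>a^3$. Hence $\mathcal E>a^3\ge e^{-600\Xi}$. ∎

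To get past Theorem 5, we let one comparison direction depend on earlier bits. Put $m'=\lfloor m/2\rfloor$ and $\lambda=\lfloor m'/(p+1)\rfloor$. The *rectified quantizer* works in three phases.

1. It outputs $q_i=\operatorname{sign}(y_i)$ for $i\le m'$, and accumulates $\bar y=\frac1{m'}\sum_{i\le m'}|y_i|$.
2. It runs one block of the $\beta$-recursion from $u_0=\bar y$, with the inputs replaced by zero.
3. It applies distributed noise shaping to $p$ further blocks, which define $V$.

This quantizer has no access to $\Phi$. We add to Algorithm 1 the constraint
$$\Big|\ell_q(z)-\Delta\sum_{i=1}^\lambda\beta^{-i}q_{m'+i}\Big|\le\eta,\qquad \ell_q(z):=\frac1{m'}\sum_{i\le m'}q_i(\Phi z)_i .\tag{3}$$
By (1), the result is still a convex decoder. The functional $\ell_q$ is the normalization used by Plan and Vershynin [15]. Here its value is measured to exponential precision.

**Theorem 6.** *There are $p\in\mathbb N$ and $c_*>0$, depending only on $d,n_0,L,\nu$, with the following property. Let $K\in\mathcal M(d,n_0,L)$. Use the rectified quantizer, and Algorithm 1 with constraint (3) and $j=\lceil c_*m\rceil$. For large $m$, with probability at least $1-e^{-\nu}$,*
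$$\mathcal E\le e^{-c_*m/2}.$$

*Proof.* All unit tangent vectors of $K$ lie in
$$\mathcal T:=\{Df_i(t)\zeta:\ i\le n_0,\ \|t\|\le1,\ \|\zeta\|\le L\},$$
and $w(\mathcal T)\lesssim_*1$ by (G1) and (G2). Let $S$ be as in Lemma 8. By (G3), we can fix $p\lesssim_*1$ so that, with probability at least $1-e^{-\nu}/3$,
$$\|G\tau\|\ge\|\tau\|\ \text{ for all tangent vectors }\tau,\qquad\sup_{s\in S}\|Gs\|\le C_*\sqrt j .\tag{4}$$
Take $c_*$ small enough for Lemma 13 and for $\beta^{-\lambda}\le2^{-j}$. Assume that (4) and the events of Lemmas 7 and 13 hold.

Fix $x\in K$. By (1), (2) and Lemma 7, the point mass at $c=c(x)$ is feasible. So $h=x^\sharp-c$ satisfies $\|Gh\|\le2\eta$ and $|\ell_q(h)|\le2\eta$. The vector $\gamma(x)$ of Lemma 13 obeys
$$\langle x+\gamma(x),h\rangle=\sqrt{\pi/2}\,\|x\|\,\ell_q(h).$$
Since $|\langle x-c,h\rangle|\le2^{1-j}$, it follows that $-\langle c,h\rangle\le3\eta+\langle\gamma(x),h\rangle$.

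Write $h=\tau+\alpha s$ as in Lemma 8. Then (4) and Lemma 13 give
$$\|\tau\|\le2\eta+C_*\sqrt j\,\alpha,\qquad \alpha\le8L^2\Big(3\eta+\frac{C_*\|\tau\|}{\sqrt m}\Big)+\frac\alpha4 .$$
The constants $C_*$ do not depend on $c_*$, so we may assume that $8L^2C_*^2\sqrt{j/m}\le\frac14$. Then $\alpha\lesssim_*\eta$ and $\|h\|\lesssim_*\sqrt j\,\eta$. Hence $\mathcal E\le m^22^{-j}\le e^{-c_*m/2}$ for large $m$. ∎

We now prove the lemmas, beginning with those used for the upper bounds.

**Lemma 7.** *Let $K\in\mathcal M(d,n_0,L)$ and $\log_2L\le j\le m$. With probability $1-o(1)$, every $x\in K$ satisfies $\|\Phi x\|_\infty\le M-1$ and $\|\Phi(x-c(x))\|\le m2^{-j}$.*

*Proof.* By (G1) and (G2), $w(K)\lesssim_*1$. Gaussian concentration and a union bound over rows and signs give $\sup_K\|\Phi x\|_\infty\le w(K)+1.9\sqrt{\log m}$, except with probability $2m^{-0.8}$. This proves the first claim.

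For a center $c=f_i(t)$, the vectors $x-c$ with $c(x)=c$ have the form $f_i(t+\zeta)-f_i(t)$ with $\|\zeta\|\le L2^{-j}$. By (G1) and (G2), the set of all vectors $x-c(x)$ has width $\lesssim_*2^{-j}\sqrt j$. Its radius is at most $2^{-j}$, so (G3) with $t=\sqrt m$ proves the second claim. ∎

**Lemma 8.** *For $j\ge1$ and $c\in\mathcal C_j$ there is a set $S_c\subset LB^N$, containing $0$, with the following property. If a probability vector $\theta$ on $\mathcal C_j$ satisfies $\sum_z\theta_z\|z\|^2\le\|c\|^2$, then $h=\sum_z\theta_zz-c$ can be written as*
$$h=\tau+\alpha s,\qquad\tau\in T_cK,\quad s\in\operatorname{conv}S_c,\quad0\le\alpha\le-8L^2\langle c,h\rangle .$$
*Moreover, $w(S_c)\lesssim_*\sqrt{\log(j+2)}$, and $S:=\bigcup_cS_c$ has $w(S)\lesssim_*\sqrt j$.*

*Proof.* Write $c=f(t)$ for a chart $f$ and $t\in B^d$. For dyadic $r\in[2^{-j}/L,1]$, define
$$E_r(\zeta)=r^{-2}\big(f(t+r\zeta)-f(t)-rDf(t)\zeta\big),\qquad\zeta\in B^d .$$
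Each $E_r$ is $L$-Lipschitz and vanishes at $0$. Let $S_c=(K-c)\cup\bigcup_rE_r(B^d)$. Both width bounds follow from (G1) and (G2).

We claim that each center $z$ satisfies $z-c=\tau_z+\alpha_zs_z$ with $\tau_z\in T_cK$, $s_z\in S_c$ and $0\le\alpha_z\le4L^2\|z-c\|^2$. This is trivial for $z=c$. If $\|z-c\|>1/L$, take $\alpha_z=1$ and $s_z=z-c$. Otherwise $z=f(t+\zeta)$ with $2^{-j}/L\le\|\zeta\|\le L\|z-c\|\le1$. Choose a dyadic $r$ with $r/2<\|\zeta\|\le r$. Then
$$z-c=Df(t)\zeta+r^2E_r(\zeta/r),$$
which proves the claim.

Now average the claim with weights $\theta_z$, and use
$$\sum_z\theta_z\|z-c\|^2=\sum_z\theta_z\|z\|^2-\|c\|^2-2\langle c,h\rangle\le-2\langle c,h\rangle .\qquad∎$$

The next lemma is the source of the factor $\log m$ in Theorem 4.

**Lemma 9.** *If $p$ exceeds an absolute constant and $D\subset\mathbb S^{N-1}$ has $w(D)\le p^{1/4}$, then $\mathbb P(\inf_{v\in D}\|Gv\|<1)\le p^{-p/8}$.*

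*Proof.* By (G4), $D$ contains a $p^{-1/4}$-net of size at most $e^{Cp}$. For each point $v$ of the net, the chi-square lower tail gives $\mathbb P(\|Gv\|\le p^{1/3})\le(ep^{-1/3})^{p/2}$.

The set $(D-D)\cap p^{-1/4}B^N$ has width at most $2p^{1/4}$. By (G3), except with probability $p^{-p}$, all its elements $v$ satisfy
$$\|Gv\|\le p^{1/4}\big(3+\sqrt{2\log p}\big)\le p^{1/3}-1.$$
The total failure probability is at most $e^{(C+1/2)p}p^{-p/6}+p^{-p}\le p^{-p/8}$. ∎

For the lower bound, we first show that a typical quantization cell contains a disc of small codimension.

**Lemma 10.** *Let $\mathcal Q$ be a fixed-direction quantizer, $1\le p<m$ and $\delta=2^{-m/p}/(4m)$. There is a family $\mathcal W$ of at most $m^p$ subspaces of codimension $p$ in $\mathbb R^m$ with the following property. If $y\sim\mathcal N(0,\sigma^2I_m)$ with $\sigma\ge\frac12$, then with probability at least $1-2^{-p}$ some $W\in\mathcal W$ satisfies*
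$$\mathcal Q(y+v)=\mathcal Q(y)\quad\text{for all }v\in W\cap\delta B^m.\tag{5}$$

*Proof.* For each set $I$ of fewer than $p$ indices, fix a subspace $W_I$ of codimension $p$ orthogonal to all $b_i$ with $i\in I$. These subspaces form $\mathcal W$.

Given $y$, let $q=\mathcal Q(y)$ and $r_i=\langle b_i,y\rangle-\vartheta_i(q_1,\dots,q_{i-1})$. Start with $U=\{0\}$. While some $i$ has $b_i\notin U$ and $|r_i|\le\delta\operatorname{dist}(b_i,U)$, select it and add $b_i$ to the span $U$.

Suppose this stops with a set $I$ of fewer than $p$ indices, and let $v\in W_I\cap\delta B^m$. For each $i$, either $\langle b_i,v\rangle=0$ or $|\langle b_i,v\rangle|\le\delta\operatorname{dist}(b_i,U)<|r_i|$. Induction on $i$ gives (5).

It remains to bound the probability of $p$ selections. Fix a bit string $q$ and indices $i_1,\dots,i_p$ whose vectors are linearly independent. Given the earlier inner products, $\langle b_{i_k},y\rangle$ is normal, with standard deviation $\sigma$ times the distance of $b_{i_k}$ from the earlier span. Each selection inequality therefore has conditional probability at most $2\delta/(\sigma\sqrt{2\pi})\le2\delta$. A union bound gives $2^mm^p(2\delta)^p=2^{-p}$. ∎

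**Lemma 11.** *Let $m$ be large and $p+1\le\sqrt m$. Let $\xi_l\sim\mathcal N(\mu_l,\frac12I_p)$, $1\le l\le p+1$, be independent, with $\|\mu_l\|\le4l^2\sqrt{p\log m}$. With probability at least $m^{-30p}$,*
$$0\in\operatorname{conv}\{\tilde\xi_1,\dots,\tilde\xi_{p+1}\}\quad\text{whenever }\max_l\|\tilde\xi_l-\xi_l\|\le m^{-6}.\tag{6}$$

*Proof.* Let $A$ have columns $\xi_2,\dots,\xi_{p+1}$. Since $\mathbb E\|A\|_F^2\le17m^3\log m$, we have $\|A\|\le m^2$ with probability $1-o(1)$. A given column lies within $1/(5p)$ of the span of the others with probability at most $2/(5p\sqrt\pi)<1/(4p)$. So with probability at least $\frac12$, both $\|A\|\le m^2$ and $\|A^{-1}\|\le5p^{3/2}\le m$. Condition on such an $A$.

The parallelepiped $-A[m^{-3},2m^{-3}]^p$ lies in $B^p$ and has volume at least $m^{-4p}$. On $B^p$, the density of $\xi_1$ is at least $\pi^{-p/2}m^{-25p}$. Thus, with total probability at least $m^{-30p}$, we also have $\xi_1+A\alpha=0$ for some $\alpha\in[m^{-3},2m^{-3}]^p$.

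For a perturbation as in (6), $\|\tilde A^{-1}\|\le2m$ and $\|\tilde\xi_1+\tilde A\alpha\|\le2m^{-6}$. Hence $\tilde\alpha=-\tilde A^{-1}\tilde\xi_1$ is within $4m^{-5}$ of $\alpha$, so its entries are positive. Normalizing the identity $\tilde\xi_1+\tilde A\tilde\alpha=0$ gives (6). ∎

The torus in the next lemma carries many circles of small bumps. On each circle, the bump that $R$ penalizes most costs at least as much as any convex combination of its neighbors. We show that on some circle, such a combination also produces the same bits.

**Lemma 12.** *Let $d\ge2$, let $m$ be large, and let $N\ge m^3$. There are a $C^\infty$ torus $K\in\mathcal M(d,1,C_0d)$ and a number $a\ge e^{-200\Xi}$ with the following property. For every fixed-direction quantizer $\mathcal Q$ and every lower semicontinuous convex $R$, with probability $1-o(1)$ there are $x\in K$ and $\bar z\in\mathbb R^N$ such that*
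$$\mathcal Q(\Phi\bar z)=\mathcal Q(\Phi x),\quad\|\Phi(\bar z-x)\|\le1,\quad\|\bar z-x\|>a^3,\quad R(\bar z)\le\min_{\|z-x\|\le a^3}R(z).$$

*Proof.* Let $p=\lceil\sqrt{md/\log m}\rceil$ and $J=2p+3$. For large $m$,
$$p+1\le\sqrt m,\qquad m/p\le\Xi,\qquad p\log m\le2d\Xi .$$
Let $n$ be the least multiple of $J$ with $n\ge e^{200\Xi}$, and put $a=2\pi/n$.

*Step 1: the manifold.* Choose unit vectors $\psi_k\in\mathbb R^{m^2}$, for $k\in\mathbb Z_n^{d-1}$, with $|\langle\psi_k,\psi_{k'}\rangle|\le m^{-2/3}$ when $k\ne k'$. Normalized random sign vectors will do, since each pair fails with probability at most $2e^{-m^{2/3}/2}$. For $l\in\mathbb Z_n$, set
$$\omega_{l,k}=\psi_k\otimes e_{l\bmod J}\in\mathbb R^{m^2J}.$$
Let $\chi:\mathbb R^d\to[0,1]$ be a smooth radial function with a fixed profile, equal to $1$ near $0$ and supported in $\frac13B^d$. On $(\mathbb R/2\pi\mathbb Z)^d$, define
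$$\iota(t)=\frac1{2\sqrt d}(\cos t_i,\sin t_i)_{i\le d},\qquad F(t)=\Big(\iota(t),\ a^2\sum_{l,k}\chi\big(t/a-(l,k)\big)\,\omega_{l,k}\Big),$$
where the bumps are periodized. Let $K$ be the image of $F$. It lies in dimension $2d+m^2J\le m^3$, and $\frac12\le\|x\|\le1$ on $K$.

The bumps have disjoint supports, so $\|DF\|$ and $\|D^2F\|$ are bounded by an absolute constant. Also,
$$\|F(t)-F(t')\|\ge\|\iota(t)-\iota(t')\|\ge\frac{\operatorname{dist}(t,t')}{\pi\sqrt d}.$$
Thus the single chart $f(t)=F(\pi\sqrt d\,t)$ satisfies Definition 1 with $L=C_0d$.

*Step 2: one candidate on each circle.* Call the points $F(al,ak)$ *peaks*. For each peak $x$, let $\tilde x$ minimize $R$ over $x+a^3B^N$. For fixed $k$, the peaks form a *circle* indexed by $l\in\mathbb Z_n$. Shift this index so that the peak $x_0$ maximizes $R(\tilde x_l)$ on the circle, and write $\omega_l$ for the bump direction at $x_l$. These choices do not depend on $\Phi$.

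The vectors $\omega_l$ with $|l|\le p+1$ are orthonormal. For $1\le l\le p+1$, the midpoint $z_l=\frac12(x_l+x_{-l})$ satisfies
$$\frac{z_l-x_0}{a^2}=-\kappa_l\hat r-\omega_0+\frac{\omega_l+\omega_{-l}}2,\qquad\kappa_l=\frac{1-\cos la}{2\sqrt d\,a^2}\in\Big[0,\frac{l^2}4\Big].\tag{7}$$
Here $\hat r$ is the radial unit vector at $x_0$ in the first two coordinates.

*Step 3: a rare event on one circle.* Take $\mathcal W$ and $\delta$ from Lemma 10. For $W\in\mathcal W$, let $P_W\in\mathbb R^{p\times m}$ have orthonormal rows and kernel $W$. Call a circle *regular* if both of the following hold:

- (5) holds at $y=\Phi x_0$ for some $W\in\mathcal W$;
- $\|P_W\Phi\hat r\|$ and $\|P_W\Phi\omega_0\|$ are at most $3\sqrt{p\log m}$ for all $W\in\mathcal W$.

By Lemma 10 and (G3), a circle fails to be regular with probability at most $2^{-p}+2m^{-p}=o(1)$.

Let $\Phi_0$ consist of the first $2d$ columns of $\Phi$. Regularity is determined by $\Phi_0$ and $\Phi\omega_0$. Condition on values of these that make the circle regular, and let $W$ be the first subspace satisfying (5). By (7), the vectors
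$$\xi_l=a^{-2}P_W\Phi(z_l-x_0)$$
then satisfy the hypotheses of Lemma 11. Let $\mathcal A_k$ be the event that circle $k$ is regular and (6) holds for these vectors.

Two applications of Markov's inequality show that, with probability $1-o(1)$ over $\Phi_0$, at least half of the circles are regular with conditional probability at least $\frac12$. Fix such a $\Phi_0$. For each of those circles,
$$\mathbb P(\mathcal A_k\mid\Phi_0)\ge\tfrac12m^{-30p}\ge\pi_0:=m^{-31p}\ge e^{-62d\Xi}.$$

*Step 4: the event occurs on some circle.* Given $\Phi_0$, the event $\mathcal A_k$ depends only on the standard Gaussian matrix $\Gamma_k=(\Phi(\psi_k\otimes e_i))_{i\in\mathbb Z_J}$. For the circles retained in Step 3, shrink it to an event in $\Gamma_k$ of probability exactly $\pi_0$.

The cross-covariance of $\Gamma_k$ and $\Gamma_{k'}$ is $\langle\psi_k,\psi_{k'}\rangle I$. For standard Gaussian vectors $X,Y$ with cross-covariance $\rho I$, Nelson's hypercontractive inequality [13] gives
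$$\mathbb P(X\in A,\ Y\in B)\le\big(\mathbb P(X\in A)\,\mathbb P(Y\in B)\big)^{1/(1+|\rho|)}.$$
So two of our events occur together with probability at most $\pi_0^{2-2m^{-2/3}}$. There are at least $\frac12n^{d-1}\ge\frac12e^{100d\Xi}$ events, because $d\ge2$. By Chebyshev's inequality, the probability that none occurs is at most
$$2e^{-38d\Xi}+\exp\big(62\,m^{-2/3}p\log m\big)-1=o(1).$$

*Step 5: the competing vector.* With probability $1-o(1)$, we have $\|\Phi v\|\le3\sqrt m\|v\|$ for all the vectors $v=\tilde x-x$ and $v=z_l-x_0$, on all circles. Indeed, there are at most $2n^d=e^{o(m)}$ of these deterministic vectors, and each fails with probability at most $e^{-2m}$.

Assume this, and take a circle on which $\mathcal A_k$ occurs. Put $\tilde z_l=\frac12(\tilde x_l+\tilde x_{-l})$. The vector $a^{-2}P_W\Phi(\tilde z_l-x_0)$ is within $3\sqrt m\,a\le m^{-6}$ of $\xi_l$. By (6), some $\bar z\in\operatorname{conv}\{\tilde z_l\}$ has $\Phi(\bar z-x_0)\in W$. By (7),
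$$\|\Phi(\bar z-x_0)\|\le3\sqrt m\,(ma^2+a^3)\le\frac{e^{-\Xi}}{4m}\le\delta\le1 .$$
Hence (5) gives $\mathcal Q(\Phi\bar z)=\mathcal Q(\Phi x_0)$. Convexity and the choice of $x_0$ give $R(\bar z)\le R(\tilde x_0)$. Finally, $\langle z_l-x_0,\omega_0\rangle=-a^2$ for every $l$, so $\|\bar z-x_0\|\ge a^2-a^3>a^3$. Take $x=x_0$. ∎

It remains to prove the estimate used for the rectified quantizer. Let $g_i$ be the rows of $\Phi$, and set $\sigma_x(g)=\sqrt{\pi/2}\,\|x\|\operatorname{sign}\langle g,x\rangle$. As in [16], $\mathbb E[\sigma_x(g)g]=x$.

**Lemma 13.** *Let $\gamma(x)=\frac1{m'}\sum_{i\le m'}\sigma_x(g_i)g_i-x$. There are $C_*,c_*>0$ such that for large $m$ and $1\le j\le\lceil c_*m\rceil$, with probability at least $1-e^{-\nu}/2$,*
$$\sup_{x\in K,\ \tau\in\mathcal T}|\langle\gamma(x),\tau\rangle|\le\frac{C_*}{\sqrt m},\qquad\sup_{x\in K,\ s\in S}\langle\gamma(x),s\rangle\le\frac1{32L^2}.$$

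*Proof.* Let $x_0=f_i(t_0)$ with $t_0\in B^d$, and let $0<r\le1$. Put $Y=\sup_{\|t-t_0\|\le r}|\langle g,f_i(t)-x_0\rangle|$. For $x=f_i(t)$ with $\|t-t_0\|\le r$,
$$|\sigma_x(g)-\sigma_{x_0}(g)|\le\Omega(g):=2Lr+3\|x_0\|\,\mathbf 1\{|\langle g,x_0\rangle|\le Y\}.$$
By (G1) and Markov's inequality, $\mathbb P(Y>\sqrt r)\lesssim_*\sqrt r$. Also $\|x_0\|\,\mathbb P(|\langle g,x_0\rangle|\le\sqrt r)\le\sqrt r$. Therefore
$$\|\Omega\|_{L^4}\lesssim_*r^{1/8}.\tag{8}$$

For the first estimate, consider the functions $g\mapsto\sigma_x(g)\langle g,\tau\rangle$ with $x\in K$ and $\tau\in\mathcal T$. They have an envelope of $L^2$ norm $\Lambda\lesssim_*1$. Each is specified by two chart indices and $3d$ bounded real parameters. If these parameters are within $r$ of those of $(x_0,\tau_0)$, the function changes by at most
$$\Omega(g)|\langle g,\tau_0\rangle|+2\sup_\tau|\langle g,\tau-\tau_0\rangle|,$$
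where the supremum is over such $\tau$. By (8), (G1) and Gaussian concentration, this bound has $L^2$ norm $\lesssim_*r^{1/8}$. The $L^2$ bracketing numbers thus satisfy $N_{[\,]}(\rho)\lesssim_*\rho^{-24d}$ for $\rho\le1$.

The bracketing maximal inequality [19, Theorem 2.14.2] bounds the expected uniform deviation of an empirical mean of $m'$ samples by
$$\frac{C}{\sqrt{m'}}\int_0^\Lambda\sqrt{1+\log N_{[\,]}(\rho)}\,d\rho\lesssim_*m^{-1/2}.$$
Markov's inequality gives the first estimate with probability at least $1-e^{-\nu}/4$.

For the second estimate, take $c_*$ so small that $w(S)\le L\sqrt{m'}$. By (G3), with probability $1-o(1)$,
$$\frac1{m'}\sum_{i\le m'}\langle g_i,s\rangle^2\le9L^2\quad\text{for all }s\in S.$$
Fix $r>0$, and take an $r$-net of $B^d$ in each chart, with $\lesssim_*r^{-d}$ points in all. By (8) and Chebyshev's inequality, with probability $1-o(1)$ each associated function $\Omega$ satisfies $\frac1{m'}\sum_i\Omega(g_i)^2\lesssim_*r^{1/4}$. By Cauchy–Schwarz, every $x\in K$ then has a net point $x_0$ with
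$$\sup_{s\in S}|\langle\gamma(x)-\gamma(x_0),s\rangle|\lesssim_*r^{1/8}.$$
Choose $r$, independently of $m$, so that this is at most $1/(64L^2)$.

If $x_0=0$, then $\gamma(x_0)=0$. Otherwise, let $\Pi$ be the projection onto $x_0^\perp$. Since $\Pi g_i$ is independent of $\langle g_i,x_0\rangle$, we have in distribution
$$\gamma(x_0)=\kappa x_0+\|x_0\|\sqrt{\pi/(2m')}\;\Pi g,$$
where $g$ is standard Gaussian and $\kappa$ has mean zero and variance $(\pi/2-1)/m'$. Projections do not increase width. Hence, with probability $1-o(1)$, all net points satisfy
$$\sup_{s\in S}\langle\gamma(x_0),s\rangle\le C_*\sqrt{j/m}+o(1).$$
This is at most $1/(64L^2)$ when $c_*$ is small and $m$ is large. ∎

**Remark 1.** The barrier concerns uniform recovery. For one fixed signal, the proof of Theorem 4 needs only one set $D_c$. By (G3), a value $p\lesssim_*\log m$ then suffices, and Algorithm 1 attains an error of $\exp(-c_*m/\log m)$ with ordinary distributed noise shaping.

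**Remark 2.** The barrier also uses the fact that, as with reach or GMRA constants, only two derivatives are controlled. If $\|D^3f_i\|\le L$ as well, then $E_r(\zeta)$ is jointly Lipschitz in $(t,r,\zeta)$. The set $\bigcup_cD_c$ then has bounded width, so a constant $p$ suffices and the error is exponentially small.

**Remark 3.** Theorem 5 extends, by conditioning, to quantizers and regularizers that use randomness independent of $\Phi$, such as dither. We have not optimized the constants $1/50$ and $600$. We leave open the optimal rate for curves and for the structured ensembles considered in [11].

## References

[1] M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. arXiv:1903.10603, 2019.

[2] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky. The convex geometry of linear inverse problems. *Found. Comput. Math.*, 12, 2012.

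[3] E. Chou and C. S. Güntürk. Distributed noise-shaping quantization: I. Beta duals of finite frames and near-optimal quantization of random measurements. *Constr. Approx.*, 44, 2016.

[4] S. Dirksen and S. Mendelson. Non-Gaussian hyperplane tessellations and robust one-bit compressed sensing. arXiv:1805.09409, 2018.

[5] A. Eftekhari and M. B. Wakin. New analysis of manifold embeddings and signal recovery from compressive measurements. *Appl. Comput. Harmon. Anal.*, 39, 2015.

[6] H. Federer. Curvature measures. *Trans. Amer. Math. Soc.*, 93, 1959.

[7] Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$. In *Geometric Aspects of Functional Analysis*, Springer, 1988.

[8] C. S. Güntürk. One-bit sigma-delta quantization with exponential accuracy. *Comm. Pure Appl. Math.*, 56, 2003.

[9] T. Huynh and R. Saab. Fast binary embeddings, and quantized compressed sensing with structured matrices. arXiv:1801.08639, 2018.

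[10] M. A. Iwen, F. Krahmer, S. Krause-Solberg, and J. Maly. On recovery guarantees for one-bit compressed sensing on manifolds. arXiv:1807.06490, 2018.

[11] M. A. Iwen, E. Lybrand, A. A. Nelson, and R. Saab. New algorithms and improved guarantees for one-bit compressed sensing on manifolds. arXiv:1902.03726, 2019.

[12] M. A. Iwen and M. Maggioni. Approximation of points on low-dimensional manifolds via random linear projections. *Inf. Inference*, 2, 2013.

[13] E. Nelson. The free Markoff field. *J. Funct. Anal.*, 12, 1973.

[14] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi. Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inf. Theory*, 61, 2015.

[15] Y. Plan and R. Vershynin. One-bit compressed sensing by linear programming. *Comm. Pure Appl. Math.*, 66, 2013.

[16] Y. Plan and R. Vershynin. Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach. *IEEE Trans. Inf. Theory*, 59, 2013.

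[17] V. T. Rajan. Optimality of the Delaunay triangulation in $\mathbb R^d$. *Discrete Comput. Geom.*, 12, 1994.

[18] Y. Traonmilin, R. Gribonval, and S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540, 2021.

[19] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
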